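\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{defin}[prop]{Definition}

\title{\bf On replicated volume sampling for Gaussian linear models with arbitrary priors and bounded losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal designs are usually computed as measures, and then rounded to a finite list of runs. With $p$ regression functions, proportional volume sampling (PVS) rounds a measure at an average price of at most $p$ additional runs, but its guarantees concern specific criteria such as A- and D-optimality. Methods that apply to all criteria use up to order $p^{3/2}$ additional runs. We show that a nearly linear number is enough for all decision problems at once, when the noise is Gaussian with known variance and runs may be repeated. For any nonsingular approximate design of mass $k$ on a Polish space, we construct a random design with $\lceil k+83p\log(8p/\eps)\rceil$ runs whose average Bayes risk exceeds that of the approximate design by at most $\eps$, for every prior and every loss with values in $[0,1]$. The construction is a dynamic version of PVS in which a few points are heavily replicated. It also yields guarantees for the mean squared error in any norm, and for the expected information gain under any prior. Conversely, for small fixed $\eps$, a deterministic design with the same property can require order $p^{3/2}$ additional runs, and a random one can require order $p(\log p)^{1/3}$. The exact power of the logarithm is left open.
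\end{abstract}

\noindent{\it Keywords:} Bayesian optimal design; volume sampling; comparison of experiments.

\section{Introduction}

To fit a linear model with $p$ regression functions, an experimenter must choose the points of a design space $\Omega$ at which to measure the response. A list $X$ of such runs is an \emph{exact} design, with information matrix $M_X$. Optimizing over exact designs is hard. One therefore optimizes over \emph{approximate} designs, that is, measures $\nu$ of total mass $k$, with information matrix $G$, and rounds the solution. The relaxation is justified to the extent that an exact design with few more than $k$ runs can do as well as $\nu$.

Proportional volume sampling (PVS; \citealp{NST,DWH}) is a random rounding method. \citet{DLM} adapted it to a prior precision matrix $\Lambda$, and \citet{PB} extended it to Polish design spaces. In the latter version, the random design satisfies
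\begin{equation}\label{eq:pvs}
\E\big[(M_X+\Lambda)^{-1}\big]\preceq(G+\Lambda)^{-1},\qquad
\E|X|=k+\tr\big(G(G+\Lambda)^{-1}\big)\leq k+p .
\end{equation}
Thus $p$ additional runs recover the second moments of the estimation error.

Bayesian design, however, starts from a prior and a loss \citep{Lindley,CV}. Second moments do not determine the Bayes risk when the prior is sparse or multimodal, when the goal is to test or to select, or when the error is measured in a supremum norm. As far as we know, the rounding guarantees that cover such problems all rest on a matrix inequality like $M_X\succeq G$. This costs order $\min(\sqrt{pk},p^{3/2})$ additional runs when $k\geq p$. The cost looks unavoidable, since a fixed design is as good as $\nu$ in all decision problems only if $M_X\succeq G$ \citep{HT}.

In this paper, we show that randomization removes almost all of this cost, provided that the noise is Gaussian with known variance and that runs may be repeated. Section~\ref{sec:back} sets up the problem and reviews earlier work. In Section~\ref{sec:rvs}, we introduce \emph{replicated volume sampling} (RVS), which does for the whole law of the error what \eqref{eq:pvs} does for its second moments. Our main result, Theorem~\ref{thm:fixed}, is that $83p\log(8p/\eps)$ additional runs suffice to simulate the approximate design within $\eps$ in total variation. The same random design is then, on average, within $\eps$ of $\nu$ for every prior and every loss with values in $[0,1]$. We deduce a guarantee for the expected information gain under any prior. For budgets $k\geq500p\log(2k)$, we also obtain an approximation factor $1+O(p\log(k)/k)$ for the mean squared error in any norm, where matrix inequalities give $1+O(\sqrt{p/k})$.

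Section~\ref{sec:lower} contains two lower bounds. For small fixed $\eps$, deterministic designs can need order $p^{3/2}$ additional runs, so randomization is essential. Random designs can need order $p(\log p)^{1/3}$, so our upper bound is optimal up to a factor $O((\log p)^{2/3})$. The longer proofs are collected in the appendices.

\section{Background and related work}\label{sec:back}

\subsection{Designs as Gaussian experiments}

Let $\Omega$ be a Polish space and $\phi=(\phi_1,\dots,\phi_p)$ a row vector of measurable functions. An exact design $X$ is a finite multiset of points of $\Omega$. It produces responses $Y\sim\cN(\phi(X)\beta,I)$, where the known noise variance is normalized to one, and $M_X=\phi(X)^T\phi(X)$. An approximate design is a finite measure $\nu$ such that each $\phi_i\in L^2(\nu)$. We fix a matrix $\Lambda\succeq0$, possibly zero, and write
\[
k=\nu(\Omega),\qquad G=\int_\Omega\phi^T\phi\,\der\nu,\qquad d=\tr\big(G(G+\Lambda)^{-1}\big)\leq p .
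\]
We always assume that $G+\Lambda$ is invertible. The letter $\xi$ denotes a standard Gaussian vector independent of everything else, and $d_{\rm TV}$ is the largest difference between the probabilities that two laws give to an event.

The statistic $\phi(X)^TY\sim\cN(M_X\beta,M_X)$ is sufficient. Accordingly, we attach to any $A\succeq0$, and in particular to $G$, the experiment of observing $S_A\sim\cN(A\beta,A)$. For invertible $A$, this amounts to observing $\beta+A^{-1/2}\xi$. A \emph{decision problem} consists of a prior on $\beta$, an action space, and a measurable loss with values in $[0,1]$. Its Bayes risk $R(A)$ is the infimum of the expected loss over randomized rules based on $S_A$.

It is classical to compare location experiments by adding noise to one of them \citep{Lehmann}. We use the following version of this idea.

\begin{defin}\label{def:impl}
A random design $X$ \emph{$\eps$-implements} $\nu$, given $\Lambda$, if $M_X+\Lambda$ is almost surely invertible and there is a random vector $Z$, jointly distributed with $X$, such that
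\[
d_{\rm TV}\big(Z+(M_X+\Lambda)^{-1/2}\xi,\ (G+\Lambda)^{-1/2}\xi\big)\leq\eps .
\]
\end{defin}

This bounds the deficiency of \citet{LeCam} by $\eps$. To list the consequences, recall the inequality of \citet{Anderson}: if $W$ is a centered Gaussian vector and $K$ a symmetric convex set, then $\PP(W+a\in K)\leq\PP(W\in K)$ for all $a$. It follows that $\PP(W\in K)$ is nonincreasing in the covariance of $W$.

\begin{lem}\label{lem:conseq}
Suppose that $X$ $\eps$-implements $\nu$ given $\Lambda$.
\begin{enumerate}
\item[(i)] In every decision problem, $\E R(M_X+\Lambda)\leq R(G+\Lambda)+\eps$.
\item[(ii)] If the prior is Gaussian with precision $\Lambda\succ0$, and the loss of the action $a\in\R^p$ is $f(a-\beta)\in[0,1]$, then $\E R(M_X)\leq R(G)+\eps$.
\item[(iii)] For every symmetric convex $K$, $\PP((M_X+\Lambda)^{-1/2}\xi\in K)\geq\PP((G+\Lambda)^{-1/2}\xi\in K)-\eps$.
\item[(iv)] Any random design $X'\supset X$ also $\eps$-implements $\nu$.
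\end{enumerate}
\end{lem}

\begin{proof}
For (i), draw $Z$ given $X$, add it to the observation $\beta+(M_X+\Lambda)^{-1/2}\xi$, and apply any rule intended for $G+\Lambda$. For (ii), the posterior is Gaussian, so $R(M)=\inf_a\E f(a+(M+\Lambda)^{-1/2}\xi)$. Bound the infimum for $M_X$ by its value at $a+Z$. Item (iii) is Anderson's inequality given $(X,Z)$. For (iv), add to $Z$ a centered Gaussian vector with covariance $(M_X+\Lambda)^{-1}-(M_{X'}+\Lambda)^{-1}$.
\end{proof}

The main case is (i) with $\Lambda=0$. A nonzero $\Lambda$ represents earlier data in (i), and a prior in (ii). The vector $Z$ only serves in proofs: the experimenter uses the ordinary Bayes rule.

\subsection{Rounding for a given criterion}

Classical methods round the weights of $\nu$ one by one \citep{PR}. Their cost is governed by the size of the support, which can be of order $p^2$. PVS is the point process with density $\det(M_X+\Lambda)/\det(G+\Lambda)$ with respect to the Poisson process of intensity $\nu$. For $\Lambda=0$, conditioning it on $|X|=k$ gives a $(1+\delta)$-approximation for the A- and D-criteria once $k$ is of order $p/\delta$ \citep{NST}. See \citet{DLM} and \citet{PB} for Gaussian priors. \citet{LWZa} treat the criteria $\tr(M^{-q})^{1/q}$, $q\geq1$, with $k$ of order $\min(pq/\delta,p/\delta^2)$. For the E-criterion $\lambda_{\max}(M^{-1})$, order $p/\delta^2$ is necessary to approach the relaxation \citep{NST}. This does not conflict with our results, because the E-criterion selects the worst direction after the design has been drawn.

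\subsection{Rounding for all criteria at once}

\citet{AZ} construct $k$-point designs with $M_X\succeq(1-3\delta)G$ when $k\geq5p/\delta^2$ and $\delta\leq1/3$. Building on \citet{MSS}, \citet[Section 3.1]{LWZb} construct, for $n\geq p$, an $n$-point design with $M_X\succeq(\sqrt n-\sqrt{p-1})^2G/k$. Hence $O(p+\sqrt{pk})$ additional runs give $M_X\succeq G$. Carath\'eodory's theorem reduces the problem to $k\leq2p^2$ (see Appendix~\ref{app:fixed}), which caps the cost at $O(p^{3/2})$. Matrix inequalities are also how Gaussian width criteria are rounded in the bandit literature \citep{KS,Chandak}. On the decision-theoretic side, \citet{HT} characterize when one fixed design is more informative than another, and \citet{Swensen} computes the deficiency between them. We have not found an earlier deficiency bound for random roundings that improves on the cost of $M_X\succeq G$ in general.

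\section{Replicated volume sampling in general spaces}\label{sec:rvs}

We withdraw $\nu$ continuously over a unit of time, and replace it by actual runs that arrive at random.

\subsection{Definition}

There are two parameters: an accuracy $L\geq1$, and a maximal number of replicates $H\in\{4,5,\dots\}\cup\{\infty\}$. For a leverage $\tau>0$, put
\begin{equation}\label{eq:rates}
h=\begin{cases}\min(\lceil1/\tau\rceil,H)&\text{if }\tau\leq1/4,\\ 1&\text{if }\tau>1/4,\end{cases}
\qquad \omega=\tau+\frac1h,\qquad u=1+\tau+L\omega,\qquad v=2L\omega^2\,\mathbf 1_{\tau\leq1/4}.
\end{equation}
Points where $\phi$ vanishes carry no information, and we assume that they have been removed from $\nu$.

\begin{defin}\label{def:rvs}
Start from $X_0=\emptyset$, and for $t\in[0,1)$ let
\[
A_t=\Lambda+(1-t)G+M_{X_t},\qquad \tau_t(x)=\phi(x)A_{t-}^{-1}\phi(x)^T .
\]
With $h,u,v$ evaluated at $\tau_t(x)$, one copy of $x$ is added to the design with intensity $u\,\nu(\der x)\der t$, and $h$ copies of $x$ are added with intensity $v\,\nu(\der x)\der t$. \emph{Replicated volume sampling} is the law of $X=\lim_{t\uparrow1}X_t$.
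\end{defin}

Appendix~\ref{app:well} shows that $X$ is well defined and finite. Setting $L=0$ in \eqref{eq:rates} would give back PVS. Indeed, an arrival multiplies $\det A_t$ by $1+\tau_t(x)$, and $\log\det A_t$ decreases at speed $\int\tau_t\,\der\nu$ between arrivals. The likelihood ratio with respect to Poisson arrivals is therefore $\det A_t/\det A_0$, which tends to the density of PVS. Sampling according to a resolvent with a moving shift also resembles the barrier method of \citet{BSS}, in the randomized form of \citet{LS}.

The new ingredient is replication, and its role can be described informally. A random design makes the error a mixture of Gaussians, which has positive excess kurtosis. Arrivals with leverage $\tau$ create this excess at a rate of order $\tau^2$. Replicating a point $1/\tau$ times halves the variance in the corresponding direction. This makes room for added noise with negative excess kurtosis. It turns out that replicating at a rate of order $L\tau^2$ corrects the entire law, except in its far tails. The price is of order $L\tau$ runs per unit of mass, and $\tau$ integrates to at most $d$ on average.

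\subsection{RVS and optimal designs}

The following is the counterpart of \eqref{eq:pvs} for the law of the error.

\begin{thm}\label{thm:rvs}
Let $X$ be drawn from RVS with parameters $L$ and $H$. Then $X$ $\eps$-implements $\nu$ given $\Lambda$, with
\[
\eps=(5d+k/H)e^{-L},\qquad\text{and}\qquad \E|X|\leq k+13Ld+7Lk/H .
\]
Moreover, $\E\big[\big(\tr B(M_X+\Lambda)^{-1}\big)^L\big]\leq\big(\tr B(G+\Lambda)^{-1}\big)^L$ for every $B\succeq0$.
\end{thm}

\begin{proof}
See Appendices~\ref{app:well} and~\ref{app:rvs}. Each point of $\Omega$ changes the error along a single direction, so the generator of the process splits into one-dimensional terms. We cancel each of them, up to $\omega e^{-L}$, by an explicit deconvolution.
\end{proof}

With $H=\infty$ and $L=\max(1,\log(5d/\eps))$, the average number of additional runs is at most $13Ld$. For the problems in Lemma~\ref{lem:conseq}(ii), it thus depends only on $\eps$ and on the effective dimension $d$, however large $p$ is. A finite $H$ lets us prescribe the size of the design.

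\begin{thm}\label{thm:fixed}
Let $\eps\in(0,1)$ and let $n\geq k+83p\log(8p/\eps)$ be an integer. There is a random design $X$ with exactly $n$ points that $\eps$-implements $\nu$ given $\Lambda$, and satisfies $M_X+\Lambda\succeq(G+\Lambda)/(3p)$ almost surely. In particular, for $\Lambda=0$,
\[
\E R(M_X)\leq R(G)+\eps
\]
for every prior and every loss with values in $[0,1]$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:fixed}. We reduce to $k\leq2p^2$, take $H=4p$, and condition on an event of high probability.
\end{proof}

The law of $X$ depends on neither the prior nor the loss. For a given decision problem, some outcome is at least as good as the average. Hence the best exact design with $n$ runs has Bayes risk at most $\eps$ above that of any nonsingular approximate design of mass $k$.

Since the cost is logarithmic in $1/\eps$, we can also handle some unbounded losses. For a seminorm $\|\cdot\|$ on $\R^p$, let $\Psi(A)=\E\|A^{-1/2}\xi\|^2$. The Euclidean norm gives the A-criterion. For bounded $\phi$, the seminorm $\sup_x|\phi(x)\beta|$ gives the mean squared uniform error of the fitted response surface.

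\begin{corr}\label{cor:norm}
Suppose that $k$ is a positive integer with $k\geq500p\log(2k)$. There is a random design $X$ with exactly $k$ points such that, for every seminorm,
\[
\E\Psi(M_X+\Lambda)\leq\Big(1+\frac{600\,p\log(2k)}{k}\Big)\Psi(G+\Lambda).
\]
\end{corr}

The criterion of \citet{Lindley} is the mutual information $\mathcal I(A)=I(\beta;S_A)\in[0,\infty]$. It reduces to Bayesian D-optimality when the prior is Gaussian.

\begin{corr}\label{cor:eig}
There is an absolute constant $C$ with the following property. Let $\Lambda=0$, $k\geq1$, $\eps\in(0,1)$, and let $n\geq k+Cp\log(2pk/\eps)$ be an integer. There is a random design $X$ with $n$ points such that $\E\,\mathcal I(M_X)\geq\mathcal I(G)-\eps$ for every prior.
\end{corr}

The two corollaries are proved in Appendices~\ref{app:norm} and~\ref{app:eig}. For the non-Bayesian A- and D-criteria themselves, the known bounds for PVS are better, as they have no logarithm and smaller constants.

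\subsection{Efficient simulation of RVS}

Assume that $G\neq0$ is known, and that we can draw from probability measures proportional to $(c+\phi Q\phi^T)\nu$, where $c\geq0$ and $Q\succeq0$. The usual sampler for PVS needs draws of the same kind. Set
\[
D_t=\tr(GA_t^{-1}),\qquad m(\tau)=13L\tau+7L/H .
\]
We have $u+v\leq1+m(\tau)$ by \eqref{eq:bounds} below. Since $G\preceq D_tA_t$, leverages at most double during a time $1/(2D_t)$. RVS can therefore be simulated exactly by thinning. Repeat the following round, stopping as soon as $t\geq1$.
\begin{enumerate}
\item Compute $D_t$ and set $\bar\lambda(x)=1+m(2\phi(x)A_t^{-1}\phi(x)^T)$. Draw an exponential time $\sigma$ with rate $\int\bar\lambda\,\der\nu=k+7Lk/H+26LD_t$.
\item If $\sigma>1/(2D_t)$, advance $t$ by $1/(2D_t)$ and end the round.
\item Otherwise advance $t$ by $\sigma$ and draw $x$ proportionally to $\bar\lambda\nu$. Using the leverage at the new time, add one copy of $x$ with probability $u/\bar\lambda(x)$, add $h$ copies with probability $v/\bar\lambda(x)$, and otherwise add nothing.
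\end{enumerate}

\begin{prop}
The expected number of rounds is at most $1+k+7Lk/H+28Ld$. Each takes $O(p^3)$ real arithmetic operations and at most one draw from $\Omega$.
\end{prop}

\begin{proof}
Within a round, $D_t$ is nondecreasing, and $\E D_t\leq d$ by \eqref{eq:ville} below. The expected number of draws is thus at most $k+7Lk/H+26Ld$. Each round without a draw, except the last, contributes at least $1/2$ to $\int_0^1D_t\,\der t$. There are on average at most $2d+1$ such rounds.
\end{proof}

When $\nu$ has finite support, the reduction in Appendix~\ref{app:fixed} is linear algebra, and the conditioning event has probability at least $3/4$. The multiplicities of the design in Theorem~\ref{thm:fixed} can then be drawn with an expected number of operations polynomial in $p$, $\log(1/\eps)$ and the size of the support.

\section{Lower bounds from a two-way layout}\label{sec:lower}

Both lower bounds use an additive model with two qualitative factors. Let $p\geq4$, and let $b$ be even with $2\leq b\leq p/2$. Denote the canonical basis of $\R^{2b}$ by $e_1,\dots,e_b,e'_1,\dots,e'_b$. A \emph{block} consists of the feature vectors $e_i+e'_j$, with weight $1/2$ each, and the feature vectors $\sqrt2e_i$ and $\sqrt2e'_j$, with weight $b/4$ each. Its mass is $b^2$.

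We place $N=\lfloor p/(2b)\rfloor$ blocks on disjoint sets of coordinates of $\R^p$. Each remaining coordinate gets one design point with positive weight, these weights summing to at most $Nb^{3/2}/96$. The resulting approximate design $\nu_b$ is nonsingular, with mass $k\in[pb/4,pb]$. We take the prior $\cN(0,G^{-1})$. For a symmetric convex set $K$, let $R_K$ be the Bayes risk for the loss $\mathbf 1_{a-\beta\notin K}$.

\begin{prop}\label{prop:det}
Take $\nu=\nu_b$. For every exact design $X$ with at most $k+\sqrt{pk}/400$ points, there is a symmetric convex set $K$ such that $R_K(M_X)\geq R_K(G)+1/7200$.
\end{prop}

For $b$ close to $p/2$, this gives order $p^{3/2}$ additional runs. In the worst case, tolerating an error $\eps<1/7200$ thus saves a deterministic design only a constant factor over requiring $M_X\succeq G$. In the next result, one decision problem defeats all designs, so the bound also applies to random ones.

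\begin{prop}\label{prop:log}
There is an absolute constant $c>0$ with the following property. If $p\geq4$, $\eps\in(0,1/4]$ and $p/\eps\geq1/c$, one can choose $b$ and $K$ so that, for $\nu=\nu_b$, every exact design with at most
\[
k+c\,p\min\big\{(\log(p/\eps))^{1/3},\sqrt p\big\}
\]
points satisfies $R_K(M_X)>R_K(G)+\eps$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:lower}. They rest on the fact that the number of runs in a cell $(i,j)$ is an integer, and so differs from its weight by at least $1/2$.

\section{Conclusion}

In the Gaussian linear model with known variance, an approximate design can be simulated within $\eps$ by a random exact design with $O(p\log(2p/\eps))$ additional runs. The convex relaxation is therefore justified for arbitrary priors and bounded losses, at nearly the price that PVS pays for quadratic losses. For small fixed $\eps$, the worst-case price is of order $p^{3/2}$ without randomization, and lies between orders $p(\log p)^{1/3}$ and $p\log p$ with it.

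We do not know the right power of the logarithm. Our constants are large, so the gain over deterministic rounding is asymptotic, and we have not evaluated RVS numerically. The proof uses replication and Gaussian noise in an essential way. Designs without repeated points, and other noise distributions, remain to be studied.

\appendix

\section{Proof that RVS is well defined, and moment bounds}\label{app:well}

We first check that, for all $\tau>0$,
\begin{equation}\label{eq:bounds}
\omega\leq5\tau+1/H,\qquad u+hv\leq1+m(\tau)=1+13L\tau+7L/H .
\end{equation}
If $\tau>1/4$, then $\omega=1+\tau\leq5\tau$, $v=0$ and $u\leq1+6L\tau$. If $\tau\leq1/4$, then $\omega\leq2\tau+1/H$ and $h\omega=1+h\tau\leq9/4$. Hence $u-1+hv\leq2L\omega+\frac92L\omega\leq m(\tau)$.

Fix $t_1<1$. On $[0,t_1]$ we have $A_t\succeq(1-t_1)A_0$, so the total jump rate is bounded by a constant. The process is therefore well defined there, with finitely many jumps. Dynkin's formula applies on $[0,t_1]$ to bounded functions of the state whose time derivative between jumps is bounded.

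Let $B\succeq0$ be nonzero and put $T_t=\tr(BA_t^{-1})$. We claim that $T_t^L$ is a supermartingale. Let $c(x)=\phi(x)A_t^{-1}BA_t^{-1}\phi(x)^T$, so that $c\leq\tau T$. Between jumps, $T^L$ increases at speed $LT^{L-1}\int c\,\der\nu$. By the Sherman--Morrison formula, adding one copy of $x$ multiplies $T$ by $1-j$, where
\[
j=\frac{c}{(1+\tau)T}\leq\frac{\tau}{1+\tau}.
\]
We have $u\geq(1+\tau)(1+Lj)$ and $(1-j)^L\leq e^{-Lj}\leq1/(1+Lj)$. Thus
\[
uT^L\big(1-(1-j)^L\big)\geq(1+\tau)LjT^L=LT^{L-1}c .
\]
Single arrivals already compensate the increase, and replicated arrivals can only lower $T$. This proves the claim. Jensen's inequality and the maximal inequality for nonnegative supermartingales give
\begin{equation}\label{eq:ville}
\E T_t\leq T_0,\qquad \PP\Big(\sup_{t<1}T_t>eT_0\Big)\leq e^{-L}.
\end{equation}

Taking $B=G$ gives $\E\int\tau_t\,\der\nu=\E D_t\leq d$. By \eqref{eq:bounds}, $\E|X_t|\leq k+13Ld+7Lk/H$ for all $t<1$. So $X$ is almost surely finite and satisfies the same bound, and $A_t\to M_X+\Lambda$. Fatou's lemma with $B=I$ shows that this limit is almost surely invertible. With a general $B$, it gives the last assertion of Theorem~\ref{thm:rvs}.

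\section{Proof of Theorem~\ref{thm:rvs}}\label{app:rvs}

It remains to construct $Z$ and to bound the total variation distance. We sort arrivals into two types. \emph{Plain} arrivals have rate $a$ and add one copy. \emph{Marked} arrivals have rate $q$ and add $h$ copies. Here
\[
(a,q)=(u,v)\ \text{ if }\tau\leq1/4,\qquad (a,q)=(0,u)\ \text{ if }\tau>1/4 .
\]
This agrees with Definition~\ref{def:rvs}, since $h=1$ in the second case. Let $\gamma_\sigma$ be the centered Gaussian density on $\R$ with variance $\sigma$, and put
\[
s_1=\frac{\tau}{1+\tau},\qquad s=\frac{h\tau}{1+h\tau}=\frac\tau\omega .
\]

\begin{lem}\label{lem:oned}
For each $\tau>0$ there is a probability density $\rho_\tau$, measurable in $\tau$, such that
\[
\mathcal D_\tau:=\frac\tau2\gamma_1''+a(\gamma_{1-s_1}-\gamma_1)+q(\gamma_{1-s}*\rho_\tau-\gamma_1)
\]
satisfies $\|\mathcal D_\tau\|_{L^1}\leq2\omega e^{-L}$.
\end{lem}

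\begin{proof}
Terms with a factor $a$ are omitted when $a=0$. Define
\[
r=(a+q)\gamma_s-a\gamma_{s-s_1}-\frac\tau2\gamma_s'',\qquad \rho_\tau=\frac{r_+}{\int r_+},
\]
where $r_\pm$ are the positive and negative parts of $r$. Then $\int r=q>0$ and $\mathcal D_\tau=\gamma_{1-s}*(q\rho_\tau-r)$. Therefore
\[
\|\mathcal D_\tau\|_{L^1}\leq\|q\rho_\tau-r\|_{L^1}=2\int r_- .
\]
Let $\theta=s_1/s=\omega/(1+\tau)$. Direct computation gives $r(y)=\gamma_s(y)\psi(y^2/s)$, where
\[
\psi(z)=q+a\big(1-W(z)\big)-\frac\omega2(z-1),\qquad
W(z)=\frac1{\sqrt{1-\theta}}\exp\Big(-\frac{\theta z}{2(1-\theta)}\Big).
\]

We claim that $\psi\geq0$ on $[0,2L+1]$. If $\tau>1/4$, this holds because $a=0$ and $q\geq L\omega$. Suppose that $\tau\leq1/4$. Then $h\geq4$, so $\theta\leq\omega\leq1/2$, and $a=(1+\tau)(1+L\theta)$. The function $\psi$ is concave, so it is enough to check the two endpoints.

At $z=0$, we use $(1-\theta)^{-1/2}-1\leq\theta/2+\theta^2$, valid for $\theta\leq1/2$, and $a\theta=\omega(1+L\theta)$. They give
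\[
a\big(W(0)-1\big)\leq\omega(1+L\theta)\Big(\frac12+\theta\Big)\leq\frac\omega2+(1+L)\omega\theta\leq\frac\omega2+q .
\]
Hence $\psi(0)\geq0$. For the other endpoint, the inequality $\log(1-\theta)\geq-\theta/(1-\theta)$ gives $W(z)\leq e^{-\theta(z-1)/2}$ for $z\geq1$. Thus $W(2L+1)\leq1/(1+L\theta)$, and
\[
a\big(1-W(2L+1)\big)\geq(1+\tau)L\theta=L\omega .
\]
Hence $\psi(2L+1)\geq0$, which proves the claim.

In both cases $\psi'\geq-\omega/2$, so $\psi_-(z)\leq\frac\omega2(z-2L-1)_+$. Since $\PP(\chi_1^2>z)\leq e^{-z/2}$,
\[
\int r_-\leq\frac\omega2\int_{2L+1}^\infty e^{-z/2}\,\der z\leq\omega e^{-L}.\qedhere
\]
\end{proof}

Write $\Sigma_t=A_t^{-1}$ and $w=w_t(x)=\Sigma_{t-}\phi(x)^T/\sqrt{\tau_t(x)}$. Between jumps,
\[
\frac{\der}{\der t}\Sigma_t=\Sigma_tG\Sigma_t=\int\tau\,ww^T\,\der\nu .
\]
By the Sherman--Morrison formula, a plain arrival subtracts $s_1ww^T$ from $\Sigma_t$, and a marked arrival subtracts $sww^T$. Start from $Z_0=0$. At each marked arrival, add $\eta w$ to $Z_t$, where $\eta$ is a fresh draw from $\rho_\tau$. Otherwise leave $Z_t$ unchanged.

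Fix a measurable $f:\R^p\to[0,1]$ and let $F(z,\Sigma)=\E f(z+\Sigma^{1/2}\xi)$. This function is smooth for $\Sigma\succ0$. Consider a state $(z,\Sigma)$ and a point $x$. Since $w^T\Sigma^{-1}w=1$, we have $\Sigma-ww^T\succeq0$. We may thus define
\[
g_x(y)=\E f\big(z+yw+(\Sigma-ww^T)^{1/2}\xi\big)\in[0,1].
\]
For all $\eta\in\R$ and $\sigma>-1$,
\[
F(z+\eta w,\Sigma+\sigma ww^T)=\int g_x(y)\gamma_{1+\sigma}(y-\eta)\,\der y .
\]
By the heat equation, the derivative of $F$ in the matrix direction $ww^T$ is $\frac12\int g_x\gamma_1''$. Adding the drift and the two types of jumps, the generator applied to $F$ equals
\[
\int_\Omega\int_\R g_x(y)\,\mathcal D_{\tau_t(x)}(y)\,\der y\,\nu(\der x).
\]
As $\int\mathcal D_\tau=0$ and $|g_x-1/2|\leq1/2$, Lemma~\ref{lem:oned} bounds the inner integral by $\omega e^{-L}$ in absolute value. Dynkin's formula and \eqref{eq:bounds} give, for $t_1<1$,
\[
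\big|\E F(Z_{t_1},\Sigma_{t_1})-F(0,\Sigma_0)\big|\leq e^{-L}\int_0^{t_1}(5\,\E D_t+k/H)\,\der t\leq(5d+k/H)e^{-L}.
\]
As $t_1\uparrow1$, the vector $Z_{t_1}$ is eventually equal to some $Z$, and $\Sigma_{t_1}\to(M_X+\Lambda)^{-1}$. The bound passes to the limit by dominated convergence. Since $Z$ does not depend on $f$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The mean of an integrable random vector lies in the convex hull of its range. By Carath\'eodory's theorem, we can therefore replace $\nu$ by a measure with the same $k$ and $G$, and with at most $p(p+1)/2+1\leq2p^2$ atoms. The integer parts of its weights form an exact design $X^0$. The fractional parts form a measure $\nu'$ with mass $k'=k-|X^0|\leq2p^2$ and information matrix $G'$.

Run RVS on $\nu'$, with $\Lambda+M_{X^0}$ in place of $\Lambda$, and with
\[
L=\log(8p/\eps),\qquad H=4p .
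\]
Call its output $X'$. Here $A_0=G+\Lambda$ and $k'/H\leq p/2$. By Theorem~\ref{thm:rvs}, the design $X^0\cup X'$ implements $\nu$ given $\Lambda$ with error at most $\frac{11}2pe^{-L}$.

Apply \eqref{eq:ville} with $B=A_0\succeq G'$. Outside an event of probability $e^{-L}$, we have $\tr(A_0A_t^{-1})\leq ep$ for all $t$, and hence
\begin{equation}\label{eq:good}
D_t\leq ep,\qquad A_t\succeq A_0/(3p)\qquad\text{for all }t<1 .
\end{equation}
Next let $\lambda=1/H$. The process
\[
\exp\Big(\lambda|X'_t|-\int_0^t\!\!\int_\Omega\big[u(e^\lambda-1)+v(e^{\lambda h}-1)\big]\,\der\nu'\,\der t'\Big)
\]
is a nonnegative martingale started at one. Since $\lambda h\leq1$ and $e^y-1\leq y+y^2$ on $[0,1]$, the bracket is at most
\[
\lambda\big[u(1+\lambda)+2hv\big]\leq\lambda\big[1+\lambda+2m(\tau)\big].
\]
By the maximal inequality, outside another event of probability $e^{-L}$,
\[
|X'|\leq k'+\frac{k'}H+26L\int_0^1D_t\,\der t+\frac{14Lk'}H+HL .
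\]
Together with \eqref{eq:good}, this gives $|X'|\leq k'+(\frac12+26e+7+4)Lp\leq k'+83Lp$.

Thus, with probability at least $1-2e^{-L}$, the design $X=X^0\cup X'$ has at most $n$ points and satisfies $M_X+\Lambda\succeq(G+\Lambda)/(3p)$. Conditioning on this event changes the law of $(X,Z)$ by at most $2e^{-L}$ in total variation. The total error is at most $(\frac{11}2p+2)e^{-L}\leq\eps$. Finally, complete $X$ to $n$ points and use Lemma~\ref{lem:conseq}.\qed

\section{Proof of Corollary~\ref{cor:norm}}\label{app:norm}

Let $\eps=k^{-2}$ and $\delta=83p\log(8pk^2)/k$. Since $p\leq k$, we have $\delta\leq249p\log(2k)/k\leq1/2$. Apply Theorem~\ref{thm:fixed} to $(1-\delta)\nu$ with $n=k$. Put
\[
A=(1-\delta)G+\Lambda,\qquad U=\|(M_X+\Lambda)^{-1/2}\xi\|^2,\qquad U_0=\|A^{-1/2}\xi\|^2 .
\]
The map $\xi\mapsto\|A^{-1/2}\xi\|$ is a supremum of absolute values of linear forms, so its squared Lipschitz constant is at most $\E U_0$. The Gaussian Poincar\'e inequality then gives $\mathrm{Var}(U_0)\leq4(\E U_0)^2$. Since $(M_X+\Lambda)^{-1}\preceq3pA^{-1}$, Anderson's inequality yields
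\[
\E U^2\leq9p^2\,\E U_0^2\leq45p^2(\E U_0)^2 .
\]
By Lemma~\ref{lem:conseq}(iii) and Markov's inequality,
\[
\PP(U>t)\leq\PP(U_0>t)+\min(\eps,\E U^2/t^2).
\]
Integrating over $t>0$ gives $\E U\leq\E U_0+2\sqrt{\eps\,\E U^2}\leq(1+14p/k)\E U_0$. Moreover, $A\succeq(1-\delta)(G+\Lambda)$ implies $\E U_0\leq(1+2\delta)\Psi(G+\Lambda)$. The product of the two factors is at most $1+2\delta+28p/k\leq1+600p\log(2k)/k$.\qed

\section{Proof of Corollary~\ref{cor:eig}}\label{app:eig}

Change coordinates so that $G=I$. Theorem~\ref{thm:fixed}, applied to $\nu/k$ with accuracy $1/2$, provides a fixed design $X^0$ with $O(p\log(2p))$ points and $M_{X^0}\succeq I/(3pk)$. Its least squares estimator $\hat\beta_0$ satisfies $\E|\hat\beta_0-\beta|^2\leq3p^2k$. Let $X^1$ be given by Theorem~\ref{thm:fixed} for $\nu$, with an accuracy $\delta$ chosen below, and put $X=X^0\cup X^1$.

Let $\eta\sim\cN(0,I)$, and let $\eta'$ have the law of $Z+M_{X^1}^{-1/2}\xi$. We couple them so that $\eta=\eta'$ outside an event $F$ of probability exactly $\delta$, with $(\eta,\eta',\mathbf 1_F)$ independent of $(\beta,\hat\beta_0)$. By data processing and the chain rule,
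\[
\E\,\mathcal I(M_X)\geq I(\beta;\hat\beta_0)+I(\beta;\beta+\eta'\mid\hat\beta_0),\qquad
\mathcal I(G)\leq I(\beta;\hat\beta_0)+I(\beta;\beta+\eta\mid\hat\beta_0).
\]
Let $J$ be the value of $I(\beta;\beta+\eta\mid\hat\beta_0)$ under the law conditioned on $F$. The variable $\mathbf 1_F$ is independent of $(\beta,\hat\beta_0)$ and has entropy at most $\delta\log(e/\delta)$. Hence
\begin{align*}
I(\beta;\beta+\eta\mid\hat\beta_0)&\leq I(\beta;\beta+\eta\mid\hat\beta_0,\mathbf 1_F)
\leq I(\beta;\beta+\eta'\mid\hat\beta_0,\mathbf 1_F)+\delta J\\
&\leq I(\beta;\beta+\eta'\mid\hat\beta_0)+\delta\log(e/\delta)+\delta J .
\end{align*}
Given $F$, the vector $\eta$ has density at most $(2\pi)^{-p/2}/\delta$ and mean squared length at most $p/\delta$. Also, $J$ is at most the differential entropy of $\beta-\hat\beta_0+\eta$ minus that of $\eta$, both given $F$. Gaussian laws maximize entropy for a given second moment, so
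\[
J\leq\frac p2\log\big(e(3pk+1/\delta)\big)+\log(1/\delta).
\]
Take $\delta=(\eps/(C'pk))^2$ with $C'$ a large absolute constant. Then $\delta\log(e/\delta)+\delta J\leq\eps$, and $|X|\leq k+O(p\log(2pk/\eps))$. Completing $X$ to $n$ points cannot decrease the information.\qed

\section{Proof of Propositions~\ref{prop:det} and~\ref{prop:log}}\label{app:lower}

The information matrix of one block is
\[
G_b=\begin{pmatrix}bI&\frac12\mathbf 1\mathbf 1^T\\ \frac12\mathbf 1\mathbf 1^T&bI\end{pmatrix},
\qquad\text{so that}\qquad bI\preceq2G_b\preceq3bI,\quad \tr G_b=2b^2 .
\]
Given an exact design, call a block \emph{tight} if it receives at most $b^2+b^{3/2}/24$ runs. If $M$ is the information matrix of the runs in a block, put
\[
\Delta=M-G_b,\qquad \Gamma=(2G_b)^{-1/2}\Delta(2G_b)^{-1/2}\succeq-I/2 .
\]
We write $\Gamma_-\succeq0$ for the negative part of $\Gamma$, and $\|\cdot\|_F$ for the Frobenius norm.

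\begin{lem}\label{lem:block}
In a tight block, $\|\Gamma_-\|_F\geq1/72$. Moreover, $\mu=-\lambda_{\min}(\Gamma)$ satisfies $\mu\geq1/(102\sqrt b)$ and $\tr(\Gamma+\mu I)\leq13b\mu$.
\end{lem}

\begin{proof}
The number $\varrho=\|\Delta_-\|_F$ is the distance from $\Delta$ to the positive semidefinite cone. This distance does not increase when we pass to a principal submatrix, or add a positive semidefinite matrix. All feature vectors have squared length $2$, so $\tr\Delta\leq b^{3/2}/12$. Therefore
\[
S:=\sum_i(\Delta_{ii})_+\leq\tr\Delta+\tr\Delta_-\leq b^{3/2}/12+\sqrt{2b}\,\varrho .
\]
For each factor, keep the $b/2$ levels with the smallest $\Delta_{ii}$. They satisfy $\Delta_{ii}\leq2S/b$. The two $b\times b$ diagonal submatrices of $\Delta$ are diagonal, so the retained submatrix is at most
\[
\frac{2S}bI+\begin{pmatrix}0&V\\V^T&0\end{pmatrix}
\]
in the Loewner order. Here $V$ has size $b/2$ and entries in $\mathbb Z-\frac12$, so $\|V\|_F\geq b/4$. The displayed matrix has eigenvalues $2S/b\pm\sigma_i$, where the $\sigma_i$ are the singular values of $V$. Hence
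\[
\varrho\geq\Big(\sum_i(\sigma_i-2S/b)_+^2\Big)^{1/2}\geq\frac b4-\sqrt{\frac2b}\,S\geq\frac b4-\frac{\sqrt2\,b}{12}-2\varrho ,
\]
which gives $\varrho\geq b/24$. Since $\Delta+(2G_b)^{1/2}\Gamma_-(2G_b)^{1/2}\succeq0$, we also have $\varrho\leq3b\|\Gamma_-\|_F$. This proves the first bound, and $\mu\geq\|\Gamma_-\|_F/\sqrt{2b}$ gives the second. Finally, $\Delta+2\mu G_b\succeq0$ and $(2G_b)^{-1}\preceq I/b$, so
\[
\tr(\Gamma+\mu I)\leq\frac1b\tr(\Delta+2\mu G_b)\leq\frac{\sqrt b}{12}+4b\mu\leq13b\mu .\qedhere
\]
\end{proof}

Now let $X$ have at most $k+p\sqrt b/400$ points. Since $p\leq4Nb$, it has at most $N(b^2+b^{3/2}/48)$ points. The fraction $\alpha$ of tight blocks thus satisfies $(1-\alpha)(b^2+b^{3/2}/24)\leq b^2+b^{3/2}/48$, so
\begin{equation}\label{eq:tight}
\alpha\geq1/(50\sqrt b).
\end{equation}
The posterior precision is $G+M_X$. By Anderson's inequality, the posterior mean is a Bayes rule, and $R_K(M_X)$ is the probability that a $\cN(0,(G+M_X)^{-1})$ error falls outside $K$. Multiply this error by $(2G)^{1/2}$, and describe $K$ in the new coordinates. The components $z_1,\dots,z_N$ of the error on the blocks are independent. Each has law $\cN(0,(I+\Gamma)^{-1})$ under $X$, with its own $\Gamma$, and law $\cN(0,I)$ under $\nu_b$.

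\begin{proof}[Proof of Proposition~\ref{prop:det}]
Since $\sqrt{pk}\leq p\sqrt b$, there is a tight block. Let $-\mu_i$ be the negative eigenvalues of its matrix $\Gamma$, and $y_i$ the coordinates along the corresponding eigenvectors. These coordinates are independent, with variances $1/(1-\mu_i)\geq1+\mu_i$ under $X$, and $1$ under $\nu_b$.

By \citet[Theorem 1.1]{DMR}, the total variation distance between $\cN(0,I)$ and $\cN(0,\Sigma)$ is at least $\min(1,\|\Sigma-I\|_F)/100$. By Lemma~\ref{lem:block}, the two laws of $(y_i)$ are therefore at distance at least $1/7200$. This distance is attained on the set where the standard density is the larger one. That set has the form $K=\{\sum_i\mu_iy_i^2\leq t\}$, which is symmetric and convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Below, $C_1,C_2,C_3$ are absolute constants. Let $Q(t)=\PP(\chi^2_{2b}>t)$, choose $t$ with $Q(t)=\eps/N$, and take $K=\{\max_j|z_j|^2\leq t\}$. The union bound gives $R_K(G)\leq\eps$.

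In a tight block, write the error as $z=|\xi|(I+\Gamma)^{-1/2}\vartheta$, where $|\xi|^2\sim\chi^2_{2b}$ and $\vartheta$ is independent and uniform on the unit sphere. By the Cauchy--Schwarz inequality,
\[
|z|^2\geq|\xi|^2/(1+\vartheta^T\Gamma\vartheta).
\]
Let $\vartheta_1$ be the coordinate of $\vartheta$ along an eigenvector for $-\mu$. The event $\vartheta_1^2\geq51/52$ has probability at least $e^{-C_1b}$. Given this event, Lemma~\ref{lem:block} shows that the nonnegative variable $\vartheta^T(\Gamma+\mu I)\vartheta$ has mean at most
\[
\frac1{52}\cdot\frac{13b\mu}{2b-1}\leq\frac\mu4 .
\]
Put $\kappa=1/(204\sqrt b)\leq\mu/2$. By Markov's inequality, $\vartheta^T\Gamma\vartheta\leq-\kappa$ with probability at least $\frac12e^{-C_1b}$. A change of variables in the $\chi^2_{2b}$ density gives $Q((1-\kappa)t)\geq(1-\kappa)^be^{\kappa t/2}Q(t)$. Therefore
\[
\PP(|z|^2>t)\geq\tfrac12e^{-C_1b}(1-\kappa)^be^{\kappa t/2}Q(t)\geq200\sqrt b\,\eps/N,
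\]
provided that $t\geq C_2b^{3/2}$ with $C_2$ large enough. In that case, \eqref{eq:tight} and independence yield
\[
R_K(M_X)\geq1-e^{-4\eps}>2\eps\geq R_K(G)+\eps .
\]

It remains to choose $b$. Since $Q(t)\geq e^{-t/2}$ and $N\geq p/(4b)$, we have $t\geq2\log(p/\eps)-2\log(4b)$. Let $C_3=C_2/2+2$, and let $b$ be the largest even integer not exceeding
\[
\min\big\{p/2,\ (\log(p/\eps)/C_3)^{2/3}\big\}.
\]
If $c$ is small enough, then $b\geq2$, and $b$ is at least half of this minimum. As $\log(4b)\leq2b^{3/2}$, we get $t\geq C_2b^{3/2}$. The conclusion thus holds for all designs with at most $k+p\sqrt b/400$ points, which proves the proposition.
\end{proof}

\end{document}
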